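# On the Depth at Which Variational Inference Acquires In-Between Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-field Gaussian ReLU network with one hidden layer cannot be much more uncertain between two suitably placed inputs than at the inputs themselves. Deeper networks can, but experiments disagree on whether maximising the evidence lower bound (ELBO) makes use of this ability. We study the global optimum as the observation noise $s$ tends to zero, and find a threshold in depth. For any $N$ distinct inputs and almost all labels, $L>6\lceil\sqrt N\rceil+1$ hidden layers force in-between uncertainty. Up to logarithms, the predictive variance is at most $s^2$ at the data and reaches $s^{O(\sqrt N/L)}$ between every two datapoints. The order $\sqrt N$ is optimal. With at most $\sqrt{N-1}-1$ hidden layers, there are datasets on which the optimum confidently interpolates linearly at every width. For two separable groups of constant labels, two hidden layers already suffice. The main tool is a lower bound on the predictive variance of any mean-field Gaussian network in terms of its KL divergence per layer from the exact posterior.

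## 1 Introduction

Bayesian neural networks (BNNs) are often fitted by mean-field variational inference (MFVI), which maximises the ELBO over fully factorised Gaussians. Foong et al. [1] distinguish two requirements on such a method:

**Criterion 1** Some member of the family has the desired predictive behaviour.

**Criterion 2** The member that the method returns has it too.

The behaviour they study is *in-between uncertainty*, meaning a predictive variance that rises in the gaps between observations. They prove that Criterion 1 fails for ReLU networks with a single hidden layer (1HL), and that two hidden layers can approximate any continuous mean and variance. Their experiments suggest that Criterion 2 nevertheless fails in deep networks, and that the ELBO is partly responsible. Farquhar et al. [2] argue instead that depth largely removes the problem. Neither paper proves anything about the distribution that the ELBO selects. This leaves a basic question: *does the single-layer limitation extend to the ELBO optimum of a deep network?*

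We show that in general it does not, and we determine the order of the depth at which it must break down in the low-noise limit. Our main results are:

1. In Section 3 we prove that making confident predictions over a continuum of values has a cost in ELBO, which a mean-field network pays once in every layer.
2. In Section 4 we deduce that $O(\sqrt N)$ hidden layers force every near-optimal distribution to have in-between uncertainty, for almost every dataset of size $N$. We also give datasets that need $\Omega(\sqrt N)$ layers.

Section 5 treats labels with two values. For two symmetric inputs, the change occurs exactly between one and two hidden layers.

## 2 Background

### 2.1 Model and Objective

The dataset consists of $N\ge2$ distinct inputs $x_n\in\mathbb R^D$ with labels $y_n\in\mathbb R$. The network $f=f_\theta$ is fully connected, with biases, $L$ hidden layers of width $H$, and activation $\psi(a)=\max(0,a)$. Unit $j$ has pre-activation $a_j(x)$ and activation $h_j(x)=\psi(a_j(x))$. We regard each parameter as an edge $e$, a bias being an edge from a node with constant value 1.

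The prior $p$ has independent coordinates $\mathcal N(0,\tau_e^2)$ with arbitrary fixed $\tau_e>0$, which covers the priors in [1]. The likelihood is Gaussian with standard deviation $s$, and $\pi$ denotes the exact posterior. The family $\mathcal Q_{\rm FFG}$ consists of all $q=\prod_e\mathcal N(\mu_e,\sigma_e^2)$ with $\sigma_e>0$. Expectations are under $q$ unless indicated, and $\bar f(x)=\mathbb E f(x)$.

Maximising the ELBO is equivalent to minimising

$$F(q)=\frac1{2s^2}\sum_n\mathbb E(f(x_n)-y_n)^2+\mathrm{KL}(q\|p).$$

The *inference gap* is

$$G(q)=\mathrm{KL}(q\|\pi)=F(q)+\log Z,\qquad Z=\mathbb E_p\exp\Big(-\frac1{2s^2}\sum_n(f(x_n)-y_n)^2\Big).\tag{1}$$

Put $T=\log(1/s)$. We call $q=q_s\in\mathcal Q_{\rm FFG}$ *near-optimal* if $F(q)\le\inf F+O(\log T)$ as $s\to0$. In particular, global maximisers of the ELBO are near-optimal. The same limit describes many repeated observations at each input, with their averages held fixed.

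Statements about near-optimal $q$ hold for all sufficiently small $s$. Positive constants $c,C$ may change from line to line. They may depend on the architecture, prior, dataset and optimisation tolerance, but never on $s$.

### 2.2 In-Between Uncertainty and the Exact Posterior

We measure in-between uncertainty by

$$\Gamma_{nn'}=\frac{\max_{x\in[x_n,x_{n'}]}\mathrm{Var}f(x)}{\mathrm{Var}f(x_n)+\mathrm{Var}f(x_{n'})}.$$

Theorem 1 of [1] implies that if $L=1$ and $x_{n'}=-x_n$, then $\Gamma_{nn'}\le1$ for every $q\in\mathcal Q_{\rm FFG}$. The exact posterior, by contrast, stays uncertain away from the data.

**Proposition 1.** *Let $H\ge N+1$. For almost every $y\in\mathbb R^N$ and every $x$ that is not a training input, $\liminf_{s\to0}\mathrm{Var}_\pi f(x)>0$.*

The proof is in Appendix B.

## 3 A Lower Bound on the Predictive Variance

Our first result applies to every member of the family. Write $M=2+\mathrm{KL}(q\|p)$.

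**Theorem 1 (Variance lower bound).** *Fix the architecture, the prior and a ball in $\mathbb R^D$. There is $c>0$ such that the following holds for every dataset, noise level and $q\in\mathcal Q_{\rm FFG}$. If $A$ is a non-empty compact subset of the ball and $\Delta$ is the Lebesgue measure of $\bar f(A)$, then*

$$\max_{x\in A}\mathrm{Var}f(x)\ \ge\ c\,\Delta^2\,M^{-4H}\exp\Big(-\frac{2G(q)}{L}\Big).$$

A finite training set has $\Delta=0$, so the bound does not restrict the variance there. A segment has $\Delta$ at least the difference between the predictions at its ends. This is why the bound distinguishes the data from the gaps. In our applications $M=O(T)$, so $M^{-4H}$ is only a logarithmic factor.

### 3.1 Intuition for Theorem 1

Define the *precision* of hidden unit $j$ by

$$\rho_j=\max\Big\{1,\ \max_{e\text{ into }j}|\mu_e|/\sigma_e\Big\}.$$

Each layer is a noisy channel, and unit $j$ transmits at most about $\log\rho_j$ nats. Predicting values in a set of measure $\Delta$ with variance $V$ requires about $\log(\Delta/\sqrt V)$ nats to pass through *every* layer.

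A ReLU unit can also be rescaled without changing the network function, so the data say nothing about its scale. A mean-field distribution with precision $\rho_j$ fixes that scale to relative accuracy $1/\rho_j$, which adds about $\log\rho_j$ to the inference gap. Together these facts give

$$L\log(\Delta/\sqrt V)\lesssim\sum_j\log\rho_j\lesssim G(q).$$

Appendix A makes both inequalities precise.

## 4 The Depth Threshold

Put $\kappa(K)=6\lceil\sqrt K\rceil+1$.

**Theorem 2 (Above the threshold).** *Fix any inputs, and let $L\ge4$ and $H\ge N+2$. For almost every $y\in\mathbb R^N$, every near-optimal $q$ satisfies:*

1. *$\mathbb E(f(x_n)-y_n)^2\le Cs^2T$ for all $n$.*
2. *Whenever $y_n\ne y_{n'}$, the segment $[x_n,x_{n'}]$ has a subset of length at least $T^{-C}$ on which*
$$\mathrm{Var}f(x)\ge s^{2\kappa(N)/L}\,T^{-C}.$$

*For an arbitrary label vector with $K$ distinct values, the same holds with $K+\kappa(K)$ in place of $\kappa(N)$.*

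Once $L>\kappa(N)$, the ratio $\Gamma_{nn'}$ grows like a power of $1/s$. The exponent in the lower bound tends to zero with depth, and zero is the exponent of the exact posterior. Hence no constant, or power of $\log(1/s)$, can be inserted into the 1HL bound to make it valid for deep ELBO optima.

At smaller depths the failure observed in [1] does occur at the global optimum.

**Theorem 3 (Below the threshold).** *Let $N=D+1$, and let the inputs be affinely independent with no zero coordinates. Let $1\le L\le\sqrt{N-1}-1$ and $H\ge1$. For almost every $y$ and every near-optimal $q$, there is a set $I$ of at least $N-L$ indices, possibly depending on $s$, such that*

$$\mathbb E(f(x)-g(x))^2\le s^2T^C\qquad\text{for all }x\in\mathrm{conv}\{x_n:n\in I\},$$

*where $g$ is the affine interpolant of the data. Moreover, $\Gamma_{nn'}\le T^C$ for $n,n'\in I$.*

For $H\ge N+1$, Proposition 1 shows that this confidence comes from the approximation and not from the model.

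To combine the theorems, say that a depth is *sufficient* for $N$ if it has the following property. For every $D$, all $N$ distinct inputs, every $H\ge N+2$ and almost all labels, each near-optimal $q$ has $\Gamma_{nn'}\ge s^{-c}$ for all $n\ne n'$. Let $L^*(N)$ be the least depth from which all depths are sufficient.

**Corollary 1.** $\ \lfloor\sqrt{N-1}\rfloor\le L^*(N)\le6\lceil\sqrt N\rceil+2.$

### 4.1 Proof Sketch of Theorems 2 and 3

Fixing a parameter to accuracy $s$ costs $T$ nats, and we call such a parameter *pinned*. Keeping a unit reliably on or off costs only $O(\log T)$. A network can therefore carry the identity of a training point through any fixed number of layers at negligible cost, and then read its label from a $\sqrt N\times\sqrt N$ table.

This construction pins $N+\kappa(N)$ parameters. The evidence $Z$ accounts for $N$ of them, so $G(q)\le\kappa(N)T+O(\log T)$. The leading coefficient does not depend on $L$, and Theorem 1 gives Theorem 2.

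When $N=D+1$, the network can instead carry the affine interpolant along a single chain of units, pinning $N+2L$ parameters. We show that any fit which avoids pinning the first layer needs at least $N+2\sqrt{N-1}-1$. For small $L$ the chain is therefore forced, and it is as confident between the data as at them. Full proofs are in Appendices B and C.

## 5 Case Study: Two Label Values

When the labels take two values, the upper and lower bounds on the inference gap match to leading order. This removes the power of $s$ from the in-between variance altogether.

**Theorem 4 (Two label values).** *Suppose the labels take exactly two values, and that either (i) $L\ge3$ and $H\ge N$, or (ii) $L\ge2$ and a hyperplane strictly separates the two groups of inputs. Then every near-optimal $q$ has $\mathrm{Var}f(x_n)\le Cs^2T$ for all $n$. Every segment joining the two groups has a subset of length at least $T^{-C}$ on which*

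$$\mathrm{Var}f(x)\ge T^{-C}.$$

Consider two inputs $\pm x$ with different labels, at any width. With one hidden layer, $\Gamma\le1$ by [1]. With two or more, every ELBO maximiser has $\Gamma\ge s^{-2}T^{-C}$. Here the ELBO selects in-between uncertainty at the first depth at which the family can express it. The proof is in Appendix D.

## 6 Related Work

The closest work is [1]. Farquhar et al. [2] strengthen its universality theorem to predictive distributions, and note that this does not show what VI will find. They observe in-between uncertainty in a deeper network, whereas Antorán et al. [3] report its absence. Our results give conditions under which each behaviour holds at the global optimum.

Coker et al. [4] also analyse global optima of deep networks. They show that for odd activations the predictive reverts to the prior as the width grows at fixed noise. We fix a ReLU architecture and reduce the noise. Zhang and Randrianarisoa [5] describe global optima for linear networks, and Bhattacharya et al. [6] study ELBO asymptotics for singular models in normal form. The single chain in Theorem 3 is an extreme case of the over-pruning reported by Trippe and Turner [7].

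Several ingredients have precedents. Averaging $q$ over symmetries of the likelihood to expose a gap in the ELBO follows Kurle et al. [8], and Lemma 1 is a quantitative version for ReLU rescaling. Lemma 2 is in the spirit of Achille and Soatto [9], who bound information in activations by information in weights, and of the channel interpretation of mean-field noise in [10]. Storing $N$ labels in two layers of width $O(\sqrt N)$ is known for deterministic networks [11]. Our table must additionally tolerate noise in all its unpinned parameters. Lemma 8 uses the familiar conservation law for weight times gradient at a homogeneous unit [12].

## 7 Conclusions

The single-layer limitation of mean-field BNNs cannot be extended to deep ELBO optima in general. At low noise the ELBO penalises confident interpolation in proportion to depth, and depth $\Theta(\sqrt N)$ is necessary and sufficient to guarantee that this penalty produces in-between uncertainty.

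The results are asymptotic, and their constants are too large to predict behaviour at ordinary noise levels. They concern near-global optima, which gradient methods may not reach, and they do not cover Monte Carlo dropout. The lower bound in Corollary 1 uses $D=N-1$, so the threshold in fixed dimension may be smaller. We do not know whether the logarithmic bound of Theorem 4 holds for generic labels at sufficient depth.

## Broader Impact

A variance that rises between observations need not be calibrated. Our lower bounds vanish as $s\to0$, while the exact posterior variance does not. They should not be read as a safety guarantee for deep MFVI.

## A Proof of Theorem 1

In this appendix, constants depend only on the architecture, the prior and the ball. We write $\mathrm{ent}$ for differential entropy and $\mathcal I$ for mutual information.

Parameter $e$ contributes

$$\mathrm{KL}_e=\frac{\mu_e^2+\sigma_e^2}{2\tau_e^2}-\frac12+\log\frac{\tau_e}{\sigma_e}\ge0$$

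to $\mathrm{KL}(q\|p)$. It follows that

$$\log(1/\sigma_e)\le\mathrm{KL}_e+C,\qquad\mu_e^2+\sigma_e^2\le CM,\qquad\mathbb E\|\theta\|^r\le C_rM^{r/2}.\tag{2}$$

Given the activations of the layer below, the pre-activations in a layer are independent Gaussians $\mathcal N(m_j,v_j)$. The variance $v_j$ is at least that of the bias of unit $j$, and Cauchy–Schwarz gives

$$m_j^2/v_j\le\sum_{e\text{ into }j}\mu_e^2/\sigma_e^2\le C\rho_j^2.\tag{3}$$

### A.1 Preliminary Lemmas

**Lemma 1.** *Summing over all hidden units, $\sum_j\log\rho_j\le G(q)+LH\log M+C$.*

*Proof.* For each hidden unit $j$, choose an incoming edge $e_j$ that maximises $|\mu_e|/\sigma_e$. Given $\eta\in[0,1/M]^{LH}$, define $\lambda_j=\eta_j+\lambda_{\mathrm{tail}(e_j)}$ layer by layer, with $\lambda=0$ at the input, constant and output nodes. Set

$$\theta'_e=\exp(t_e)\,\theta_e,\qquad t_e=\lambda_{\mathrm{head}(e)}-\lambda_{\mathrm{tail}(e)}.$$

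This multiplies $h_j$ by $\exp(\lambda_j)$ and leaves $f$ unchanged. Also, $t_{e_j}=\eta_j$ and $|t_e|\le2L/M$.

Let $q_\eta$ be the law of $\theta'$ for $\theta\sim q$. The data term of $F$ is unchanged, so (1) and (2) give

$$G(q_\eta)-G(q)=\sum_e\Big[\frac{\mu_e^2+\sigma_e^2}{2\tau_e^2}\big(\exp(2t_e)-1\big)-t_e\Big]\le C.$$

Now take $\eta$ uniform and independent of $\theta$. Then

$$G(q)+C\ge\mathbb E_\eta\mathrm{KL}(q_\eta\|\pi)=\mathcal I(\eta;\theta')+\mathrm{KL}(\mathbb E_\eta q_\eta\|\pi)\ge\mathcal I(\eta;\theta').$$

Put $\xi_j=\log|\theta_{e_j}|$. The vector $\theta'$ determines each $\eta_j+\xi_j$, and all the $\eta_j,\xi_j$ are independent. Since $\mathrm{ent}(\eta_j+\xi_j)\ge\mathrm{ent}(\eta_j)=-\log M$,

$$\mathcal I(\eta;\theta')\ge\sum_j\big[\mathrm{ent}(\eta_j+\xi_j)-\mathrm{ent}(\xi_j)\big]\ge-\sum_j\big[\log M+\mathrm{ent}(\xi_j)\big].$$

Finally, for a standard Gaussian $z$, a change of variables gives

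$$\mathrm{ent}(\xi_j)\le\mathrm{ent}(\theta_{e_j})-\mathbb E\log|\theta_{e_j}|=\mathrm{ent}(z)-\mathbb E\log\Big|\frac{\mu_{e_j}}{\sigma_{e_j}}+z\Big|\le C-\log\rho_j.$$

The last step holds because $\mathbb E\log|r+z|$ is continuous in $r$ and equals $\log|r|+o(1)$ as $|r|\to\infty$. ∎

**Lemma 2.** *Let $A$ and $\Delta>0$ be as in Theorem 1, and let $V=\max_A\mathrm{Var}f$. For every hidden layer $\ell$,*

$$\log(\Delta/\sqrt V)\le\sum_{j\text{ in layer }\ell}\log\rho_j+H\log M+C.$$

*Proof.* Let $Y$ be uniform on $\bar f(A)$ and independent of $\theta$. Let $X$ be the lexicographically smallest point of $A$ with $\bar f(X)=Y$. Then $\mathbb E(f(X)-Y)^2\le V$. The Gaussian maximum-entropy bound gives

$$\mathcal I(Y;f(X))\ge\log\Delta-\tfrac12\log V-C.$$

Let $\mathbf h$ be the input to layer $\ell$ at $X$, and let $\mathbf a$ be that layer's vector of pre-activations. The layers are independent, so $Y\to\mathbf h\to\mathbf a\to f(X)$ is a Markov chain. Hence, for any probability density $\nu$ on $\mathbb R$,

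$$\mathcal I(Y;f(X))\le\mathcal I(\mathbf h;\mathbf a)\le\sum_j\mathbb E\,\mathrm{KL}\big(\mathcal N(m_j,v_j)\,\|\,\nu\big).$$

Choose the density

$$\nu(a)=\frac{1}{4M|a|}\exp\Big(-\frac{\big|\log|a|\big|}{M}\Big).$$

Jensen's inequality gives $\mathbb E[\log|a_j|\mid\mathbf h]\le\frac12\log(m_j^2+v_j)$. The $j$th term is therefore at most

$$\tfrac12\mathbb E\log(1+m_j^2/v_j)+\log M+\frac{\mathbb E\big|\log|a_j|\big|}{M}+C.$$

By (3), the first summand is at most $\log\rho_j+C$. It remains to show that $\mathbb E\big|\log|a_j|\big|\le CM$.

The positive part of $\log|a_j|$ has mean at most $\frac12\log(1+\mathbb Ea_j^2)\le C\log M$, by (2). Given $\mathbf h$, the variable $a_j/\sqrt{v_j}$ has density at most 1. The negative part thus has conditional mean at most $\max(0,\log v_j^{-1/2})+2$. This is at most $CM$, by (2) applied to the bias. ∎

### A.2 Completing the Proof

The case $\Delta=0$ is trivial. Otherwise, average Lemma 2 over the $L$ hidden layers and apply Lemma 1:

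$$\log(\Delta/\sqrt V)\le G(q)/L+2H\log M+C.$$

Rearranging proves Theorem 1. ∎

## B Proofs of Theorem 2 and Proposition 1

We say that the data can be *fitted with $k$ pinned parameters* if there are $\theta^\circ$, a set $S$ of $k$ parameters and $\delta>0$ with the following property. Whenever $\theta$ agrees with $\theta^\circ$ on $S$ and $\|\theta-\theta^\circ\|_\infty\le\delta$, we have $f_\theta(x_n)=y_n$ for all $n$.

In our constructions, unused units have zero weights and bias $-1$. No pre-activation of a hidden unit vanishes at a training input, so small perturbations preserve which units are on.

### B.1 Preliminary Lemmas

**Lemma 3.** *If the data can be fitted with $k$ pinned parameters, every near-optimal $q$ satisfies*

$$F(q)\le kT+C\log T,\qquad M\le CT,\qquad\mathbb E(f(x_n)-y_n)^2\le Cs^2T.$$

*Proof.* Consider the factorised Gaussian with mean $\theta^\circ$ and standard deviation $s$ on $S$ and $1/T$ elsewhere. Its divergence from the prior is at most $kT+C\log T$.

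Let $\tilde\theta$ be a sample $\theta$ with its coordinates in $S$ reset to those of $\theta^\circ$. We have

$$|f_\theta(x_n)-f_{\tilde\theta}(x_n)|\le C(1+\|\theta\|+\|\tilde\theta\|)^L\|\theta-\tilde\theta\|,$$

and the right side has second moment $O(s^2)$. Moreover, $f_{\tilde\theta}(x_n)=y_n$ outside an event of probability at most $C\exp(-\delta^2T^2/2)=O(s^4)$. By Cauchy–Schwarz, this event contributes $O(s^2)$ to the squared error.

The data term is therefore bounded, and $\inf F\le kT+C\log T$. The remaining claims follow because both terms of $F$ are non-negative. ∎

**Lemma 4.** *If $H\ge N$, the first $\ell\ge1$ layers can be chosen so that no pre-activation vanishes at the inputs and the $N$ activation vectors of layer $\ell$ are linearly independent. The pre-activations of layer $\ell+1$ at the inputs can then be prescribed arbitrarily.*

*Proof.* Choose $w$ so that the numbers $w\cdot x_n$ are distinct, and order the inputs so that they increase. Give first-layer unit $n$ the pre-activation $w\cdot x-w\cdot x_n+\epsilon$, with $\epsilon>0$ smaller than every gap. The resulting activation matrix is triangular with non-zero diagonal.

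Linear independence lets us prescribe the next layer's pre-activations. To continue, give its $n$th unit the pre-activation $1$ at $x_n$ and $-1$ at the other inputs, and repeat. ∎

**Lemma 5.** *If $L\ge4$, $H\ge N+2$ and the labels take $K$ distinct values, the data can be fitted with $K+\kappa(K)$ pinned parameters.*

*Proof.* Let $r=\lceil\sqrt K\rceil$, so that $2r\le K+2\le H$. Assign the distinct labels to distinct cells of $\{1,\dots,r\}^2$. Put $b=\min_ny_n-1$. Let $c_{ij}$ be the label of cell $(i,j)$ minus $b$, or 1 if the cell is unused. Choose $\Lambda>\max c_{ij}$.

At an input whose label lies in cell $(i,j)$, the last three hidden layers act as follows.

- **Layer $L-2$** has units $P_0,\dots,P_r$. By Lemma 4 we can arrange $P_0=j^2$ and $P_i=j$, with all other pre-activations equal to $-1$.
- **Layer $L-1$** has, for $1\le u\le r$, the units
$$R_u=\psi\Big(1-2\sum_{t\ge1,\,t\ne u}P_t\Big),\qquad Q_u=\psi\Big(1-2P_0+4u\sum_{t\ge1}P_t-2u^2\Big).$$
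The pre-activation of $Q_u$ equals $1-2(j-u)^2$. Thus $R_i=Q_j=1$, and all other pre-activations are at most $-1$.
- **Layer $L$** has the units
$$B_u=\psi\Big(\sum_tc_{tu}R_t-\Lambda\sum_{t\ne u}Q_t\Big).$$
Thus $B_j=c_{ij}>0$, and all other pre-activations are negative.

The output $b+\sum_uB_u$ is the correct label. Pin the following parameters:

- the output bias;
- for each $u$, the bias of $B_u$, its outgoing weight, and the zero weight $Q_u\to B_u$;
- for each $u$, the bias of $R_u$ and the zero weights $P_0\to R_u$ and $P_u\to R_u$;
- the weight $R_i\to B_j$ for each used cell.

There are $1+6r+K$ of them. Perturb all other parameters slightly. The only active inputs of $R_i$ are $P_0$ and $P_i$, whose weights are pinned to zero, so still $R_i=1$. The only active inputs of $B_j$ are $R_i$ and $Q_j$, so still $B_j=c_{ij}$. The output is unchanged. ∎

**Lemma 6.** *For almost every $y\in\mathbb R^N$, $Z\le Cs^N$.*

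*Proof.* Let $\nu$ be the prior law of $(f(x_n))_n$. By the Hardy–Littlewood maximal inequality for finite measures, $\sup_{r>0}\nu(B(y,r))/r^N$ is finite for almost every $y$. For such $y$,

$$Z=\int_0^\infty\nu(B(y,r))\,\frac r{s^2}\exp\Big(-\frac{r^2}{2s^2}\Big)dr\le Cs^N.\qquad∎$$

### B.2 Proof of Theorem 2

Lemmas 3 and 5 give the first claim, together with $M\le CT$ and $F(q)\le(K+\kappa(K))T+C\log T$. By (1),

$$G(q)\le\gamma T+C\log T.$$

Here we may always take $\gamma=K+\kappa(K)$, because $Z\le1$. For almost every $y$ we have $K=N$, and Lemma 6 allows $\gamma=\kappa(N)$.

Let $A$ be the compact set of points on the segment where $\mathrm{Var}f\le s^{2\gamma/L}T^{-C'}$. For a sufficiently large constant $C'$, Theorem 1 shows that the measure of $\bar f(A)$ tends to zero. By continuity and the first claim, the image of the whole segment has measure at least $|y_n-y_{n'}|-o(1)$. So the image of the complement of $A$ has measure at least $c$.

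The function $\bar f$ has Lipschitz constant at most $\mathbb E\|\theta\|^{L+1}\le T^C$. The complement of $A$ therefore has length at least $T^{-C}$. ∎

### B.3 Proof of Proposition 1

Apply Lemma 4 to $x_1,\dots,x_N,x$. It gives a closed ball $O$ of hidden-layer parameters, of positive radius, on which the last-layer activation vectors at these points are linearly independent. Given parameters in $O$, the prior law of the $N+1$ outputs is a centred Gaussian whose covariance has eigenvalues in $[c,C]$.

Thus $O$ contributes at least $cs^N$ to $Z$, and Lemma 6 gives $\pi(O)\ge c$. Given parameters in $O$, the posterior variance of $f(x)$ is at least its prior variance conditional on $f(x_1),\dots,f(x_N)$, which is at least $c$. The law of total variance finishes the proof. ∎

## C Proof of Theorem 3

### C.1 Preliminary Lemmas

The first lemma holds for every architecture and every $q\in\mathcal Q_{\rm FFG}$. We regard the output as the only unit of layer $L+1$, and write $W_{ij}$ for the weight from $j$ to $i$.

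**Lemma 7.** *If $i$ lies in layer $\ell+1$, where $1\le\ell\le L$, then*

$$\mathrm{Var}\,a_i(x)\ge c\sum_{j\text{ in layer }\ell}\mathbb E[W_{ij}^2h_j(x)^2]\big/\rho_j^2.$$

*Proof.* For $a\sim\mathcal N(m,v)$ we have

$$\mathrm{Var}\,\psi(a)\ge\frac{\mathbb E[\psi(a)^2]}{4(1+m^2/v)}.$$

Indeed, if $m\le0$, Cauchy–Schwarz gives $(\mathbb E\psi(a))^2\le\frac12\mathbb E[\psi(a)^2]$. If $m>0$, then $\mathbb E[\psi(a)^2]\le m^2+v$ and

$$\mathrm{Var}\,\psi(a)\ge\mathrm{Cov}(\psi(a),a)^2/v=v\Pr(a>0)^2\ge v/4.$$

Now condition on all parameters except those entering layer $\ell$. The $h_j(x)$ become independent. Apply the bound to each of them, and use (3) and the law of total variance. ∎

For the rest of this appendix, assume the hypotheses of Theorem 3 and put $k=N+2L$. Choose one unit $j_\ell$ in each layer $1,\dots,L+1$. A *spine* consists of their biases, all $D$ weights into $j_1$, and one weight into each of $j_2,\dots,j_{L+1}$. It has exactly $k$ elements.

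A *pattern* declares each hidden unit on or off at each training input. Replacing $\psi$ by the identity at units that are on, and by zero at the others, turns the output at $x_n$ into a polynomial $\phi_n(\theta)$. It has degree at most $L+1$ and is affine in each coordinate.

For complex $\theta$, let $h^n_j$ be the value of node $j$ in this linearised network. Let $\delta^n_j$ be the derivative of $\phi_n$ with respect to the bias of $j$. The chain rule gives

$$\partial_e\phi_n=h^n_{\mathrm{tail}(e)}\delta^n_{\mathrm{head}(e)},\qquad\sum_{e\text{ into }j}\theta_e\partial_e\phi_n=h^n_j\delta^n_j=\sum_{e\text{ out of }j}\theta_e\partial_e\phi_n\tag{4}$$

for each hidden unit $j$. Call $e$ *essential* at $\theta$ if $\partial_e\phi_n(\theta)\ne0$ for some $n$.

We use the algebraic form of Sard's theorem. For a polynomial map $\mathbb C^r\to\mathbb C^N$, the image of the points where the derivative has rank below $N$ lies in a proper algebraic subset [13, Proposition III.10.6]. The real points of such a subset have measure zero. Apply this to $\phi=(\phi_n)_n$ restricted to each coordinate subspace, for each pattern. For almost every $y$, the labels are then distinct and, for every pattern,

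$$\phi(\theta)=y\quad\Longrightarrow\quad\text{the $N$ vectors }(\theta_e\partial_e\phi_n(\theta))_e\text{ are linearly independent.}\tag{5}$$

To obtain (5), use the subspace given by the non-zero coordinates of $\theta$. We fix such a $y$.

**Lemma 8.** *Suppose that $\phi(\theta)=y$ for some pattern and some complex $\theta$. If the set $E$ of essential parameters has at most $k$ elements, it is a spine.*

*Proof.* Whenever all values $h^n_j$ in some hidden layer vanish, switch off that layer and all earlier ones at input $n$. This preserves $\phi(\theta)$. By (4), the new essential set $E_0$ is contained in $E$.

Suppose first that $E_0$ contains an edge into the first hidden layer. Then $\delta^n_{j_1}\ne0$ for some $n$ and some first-layer unit $j_1$. By the chain rule, every later layer has a unit $j_\ell$ with $\delta^n_{j_\ell}\ne0$. The pattern at input $n$ was not modified, so every hidden layer also has a non-zero value. Since $x_n$ has no zero coordinates, (4) shows that $E_0$ contains a spine. As $|E|\le k$, that spine equals $E$.

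Suppose instead that $E_0$ contains no such edge. Let $u$ be the number of hidden units that it touches. Merge the constant node and the output into a single root. Then $E_0$ is a multigraph on $u+1$ vertices. It is connected, because the head of every essential edge has an essential bias. Its space of circulations therefore has dimension $|E_0|-u$.

By (4), the vectors in (5) are circulations supported on $E_0$. Hence

$$N\le|E_0|-u.$$

The weights in $E_0$ join consecutive layers, so they form a simple bipartite graph on at most $u+1$ vertices. There are thus at most $(u+1)^2/4$ weights, and there are at most $u+1$ biases. It follows that $N\le(u+1)^2/4+1$, and so

$$u\ge2\sqrt{N-1}-1>2L.$$

Then $|E_0|\ge N+u>k$, a contradiction. ∎

**Lemma 9.** *Every near-optimal $q$ satisfies the bounds of Lemma 3 with $k=N+2L$. Moreover, there is a spine $S$ such that*

$$sT^{-C}\le\sigma_e\le sT^C\quad(e\in S),\qquad\sigma_e\ge T^{-C}\quad(e\notin S).$$

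*Proof.* Let one first-layer unit compute $g+\Lambda$, with $\Lambda$ large enough to make this positive at the data. Copy its value along a chain of units, and subtract $\Lambda$ at the output. This fits the data with $k$ pinned parameters, so Lemma 3 applies.

Some pattern has probability at least $2^{-NLH}$ under $q$. On that event, $f(x_n)=\phi_n(\theta)$. The Carbery–Wright inequality [14] states that a non-zero polynomial $P$ of degree at most $d$ in Gaussian variables satisfies

$$\Pr\big(|P|\le\epsilon(\mathbb EP^2)^{1/2}\big)\le Cd\,\epsilon^{1/d}.$$

Choose $\epsilon$ so that the right side is at most $2^{-NLH-1}$. The event of our pattern then carries a fixed fraction of $\mathbb EP^2$. Taking $P=\phi_n-y_n$, and using that $\phi_n$ is affine in each coordinate, we obtain

$$(\phi_n(\mu)-y_n)^2+\sum_e\sigma_e^2(\partial_e\phi_n(\mu))^2\le\mathbb E(\phi_n(\theta)-y_n)^2\le Cs^2T.\tag{6}$$

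Let $S'$ be any set of at most $k$ parameters that is not a spine. By Lemma 8, the polynomials

$$\phi_n-y_n,\qquad\partial_e\phi_n\qquad(1\le n\le N,\ e\notin S')$$

have no common complex zero. By Hilbert's Nullstellensatz, some combination of them with polynomial coefficients equals 1. Since $\|\mu\|\le C\sqrt T$, one of them has modulus at least $T^{-C_1}$ at $\mu$. There are finitely many patterns and sets $S'$, so a single $C_1$ serves for all.

Define

$$S=\{e:\max_n|\partial_e\phi_n(\mu)|\ge T^{-C_1}\}.$$

By (6), $\sigma_e\le sT^C$ on $S$. By (2), each such parameter has $\mathrm{KL}_e\ge T-C\log T$. The total divergence is at most $kT+C\log T$, so $|S|\le k$. Also, (6) gives $|\phi_n(\mu)-y_n|<T^{-C_1}$. The previous paragraph therefore forces $S$ to be a spine.

Now $|S|=k$, so only $O(\log T)$ of the divergence remains. Thus $\mathrm{KL}_e\le T+C\log T$ on $S$, and $\mathrm{KL}_e\le C\log T$ elsewhere. The lower bounds on $\sigma_e$ follow from (2). ∎

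### C.2 Completing the Proof

Write $X\approx X'$ when $\mathbb E(X-X')^2\le s^2T^C$. Let $j_1,\dots,j_{L+1}$ be the units of the spine $S$ from Lemma 9. Every other hidden unit has no incoming edge in $S$, so its precision is at most $T^C$.

**Step 1: behaviour at the data.** Working down from the output, we construct nested index sets $I_\ell$ with $|I_\ell|=N-(L+1-\ell)$. They satisfy

$$a_{j_\ell}(x_n)\approx c_n^\ell\qquad(n\in I_\ell)$$

for deterministic numbers $c_n^\ell$ that are pairwise at least $T^{-C}$ apart. For $\ell=L+1$, take all indices and $c_n^{L+1}=y_n$.

Suppose this holds in layer $\ell+1$, and write $i=j_{\ell+1}$ and $j=j_\ell$. Note that $|I_{\ell+1}|\ge2$. For $n\in I_{\ell+1}$, Lemma 7 gives $W_{it}h_t(x_n)\approx0$ for every unit $t\ne j$ of layer $\ell$. Writing $b_i$ for the bias of $i$, we get

$$b_i+W_{ij}h_j(x_n)\approx c_n^{\ell+1}.\tag{7}$$

Put $c_n^\ell=\mathbb Eh_j(x_n)\in[0,T^C]$. Taking expectations in (7) and subtracting gives

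$$|\mathbb EW_{ij}|\,|c_n^\ell-c_{n'}^\ell|\ge T^{-C}\qquad(n\ne n').$$

Both factors are at most $T^C$, so both are at least $T^{-C}$. Taking variances in (7) gives

$$(\mathbb EW_{ij})^2\,\mathrm{Var}\,h_j(x_n)+\mathrm{Var}(W_{ij})\,\mathbb E[h_j(x_n)^2]\le s^2T^C.\tag{8}$$

Hence $h_j(x_n)\approx c_n^\ell$. Obtain $I_\ell$ by removing the index with the smallest $c_n^\ell$. The remaining values are at least $T^{-C}$.

By (8), $W_{ij}$ has standard deviation at most $sT^C$, so it belongs to $S$. The other weights $W_{it}$ into $i$ then lie outside $S$ and have second moment at least $T^{-C}$. They are independent of $h_t$, so $h_t(x_n)\approx0$.

For $n\in I_\ell$, Chebyshev's inequality gives $\Pr(a_j(x_n)\le0)\le s^2T^C$. We have $|a_j(x_n)|\le T^C$ when $\|\theta\|\le T^2$. By (2), the complementary event has probability at most $C\exp(-cT^3)$, and it contributes at most $s^2$ to the second moment of $a_j(x_n)$. We conclude that

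$$\psi(-a_{j_\ell}(x_n))\approx0,\qquad\psi(a_t(x_n))\approx0\qquad(n\in I_\ell,\ t\ne j_\ell\text{ in layer }\ell).\tag{9}$$

Since $a=\psi(a)-\psi(-a)$, we obtain $a_{j_\ell}(x_n)\approx c_n^\ell$. This completes the induction. Set $I=I_1$.

**Step 2: extension to the convex hull.** Define $\tilde a_t=a_t$ in the first layer. For $t$ in layer $\ell+1$, define

$$\tilde a_t=b_t+W_{tj_\ell}\tilde a_{j_\ell}.$$

Each $\tilde a_t$ is affine in $x$ for every $\theta$. We show by upward induction that $a_t(x)\approx\tilde a_t(x)$ uniformly on $\mathrm{conv}\{x_n:n\in I\}$.

Suppose this holds in layer $\ell$. By (9), the functions $\psi(-\tilde a_{j_\ell})$ and $\psi(\tilde a_t)$, for $t\ne j_\ell$, are $\approx0$ at the vertices. They are non-negative and convex in $x$. On the hull, each is therefore bounded by the sum of its values at the vertices. Thus $h_{j_\ell}\approx\tilde a_{j_\ell}$ and $h_t\approx0$ throughout the hull. The next layer's weights are independent of these errors and have second moments at most $CT$. The claim follows for layer $\ell+1$.

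In particular, $f\approx\tilde a_{j_{L+1}}$ on the hull. The affine function $\tilde a_{j_{L+1}}-g$ is $\approx0$ at the vertices, and hence on the hull. This proves $f\approx g$.

Finally, the variance at each datapoint is at least that of the output bias, which is at least $s^2T^{-C}$ by Lemma 9. Hence $\Gamma_{nn'}\le T^C$ for $n,n'\in I$. ∎

## D Proof of Theorem 4

Denote the two label values by $\alpha$ and $\beta$.

**Three pinned parameters suffice.** Arrange that one unit $Q$ of layer $L-1$ has pre-activation at least $1$ on the inputs labelled $\alpha$, and at most $-1$ on those labelled $\beta$. Leave the rest of that layer unused. Under (i), this is possible by Lemma 4. Under (ii), use the separating hyperplane in the first layer and propagate it by $h\mapsto\psi(2h-1)$.

Use a single unit $B=\psi(1-2Q)$ in layer $L$, and output $\alpha+(\beta-\alpha)B$. Pin the bias of $B$, its outgoing weight and the output bias. On the first group all of layer $L$ is off, and on the second all of layer $L-1$ is off. Small changes to the other parameters therefore leave the fit exact. Lemma 3 gives $F(q)\le3T+C\log T$, $M\le CT$ and the claimed bound at the data.

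**The evidence satisfies $Z\le Cs^2$.** Choose inputs $x,x'$ labelled $\alpha,\beta$. Dropping the other observations,

$$Z\le\mathbb E_p\Big[\exp\Big(-\frac{(f(x)+f(x')-\alpha-\beta)^2}{4s^2}\Big)\exp\Big(-\frac{(f(x)-f(x')-\alpha+\beta)^2}{4s^2}\Big)\Big].$$

Only the first factor depends on the output bias, and its expectation over that bias is at most $Cs$. Given the hidden layers, $f(x)-f(x')\sim\mathcal N(0,v)$ for some $v\ge0$. The second factor then has expectation

$$\sqrt{\frac{2s^2}{2s^2+v}}\exp\Big(-\frac{(\alpha-\beta)^2}{2(2s^2+v)}\Big)\le Cs,$$

uniformly in $v$. By (1), $G(q)\le T+C\log T$.

**The last hidden layer uses up this gap.** We have $\bar f(x)\to\alpha$ and $\bar f(x')\to\beta$. At one of these inputs, $\bar f$ differs from the mean of the output bias by at least $|\alpha-\beta|/3$. At that input, some unit $j$ of layer $L$, with outgoing weight $W$, has $\mathbb E[W^2h_j^2]\ge c$. Lemma 7 gives $Cs^2T\ge c/\rho_j^2$, so

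$$\log\rho_j\ge T-C\log T.$$

By Lemma 1, the log-precisions of all other hidden units sum to at most $C\log T$. Since $L\ge2$, these include the whole first layer. Lemma 2 with $\ell=1$ therefore gives

$$\max_A\mathrm{Var}f\ge\Delta^2T^{-C}$$

for every non-empty compact subset $A$ of a segment joining the two groups.

Take $A$ to be the part of the segment where $\mathrm{Var}f\le T^{-C'}$, with $C'$ large. The measure of $\bar f(A)$ then tends to zero. The Lipschitz argument of Appendix B.2 shows that the complement of $A$ has length at least $T^{-C}$. ∎
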